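\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[square,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{t}}
\newcommand{\va}{\mathrm{v}}

\title{A Short Proof of the Optimality of\\ Smoothness Adaptive Transfer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Smoothness Adaptive Transfer Learning (SATL) algorithm of Lin and Reimherr fits a source function, and then an offset, by kernel ridge regression (KRR) with a Gaussian kernel of fixed bandwidth. Their main theorem states that SATL is minimax optimal up to logarithms. Its proof goes through the spectrum of the kernel and uses an intermediate rate that turns out to be false. We give a short proof that needs no spectral information. It compares Gaussian KRR with polynomial least squares, and beyond one matrix Chernoff bound the upper bound uses only means and variances. The argument applies to the unmodified algorithm for every smoothness above $d/2$. It also removes the logarithms and finds the exact dependence on the size of the offset. At smoothness exactly $d/2$ we obtain the stated upper bound only after deleting the smallest candidate regularization parameters.
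\end{abstract}

\section{Introduction}

A regression function is hard to estimate from a small sample, but a large sample from a related task can help. Offset transfer learning fits the source function first and then uses the target sample to fit the difference between the two tasks. This pays off when the difference is smoother than the functions themselves. In practice neither smoothness is known.

\citet{LR}, henceforth LR, proposed to use KRR with a fixed Gaussian kernel in both phases and to choose each regularization parameter $\lambda$ on held-out data. Their main result, Theorem~3 of LR, gives an upper bound for this algorithm and a minimax lower bound that agree up to logarithms. The proof uses integral operators, two Bernstein inequalities in infinite dimensions, a truncation argument and an external oracle inequality. It also relies on unproved claims about the eigenvalues and eigenfunctions of the Gaussian kernel. We therefore ask:
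\begin{center}
\textit{Can the optimality of SATL be proved directly, without the spectrum of the kernel?}
\end{center}

\paragraph{Main contributions.} We give such a proof. It rests on three observations.

First, Gaussian KRR with $\log(1/\lambda)\asymp k\log k$ behaves like least squares on polynomials of degree about $k$. The normal equation then bounds its squared error by a polynomial approximation error plus $k^d/n$.

Second, a fit with very small $\lambda$ reproduces many polynomials, so it also reproduces the noise in many directions. Validation rejects such fits. Hence we never need an upper bound on their error, and we never clip an estimator.

Third, the analysis tolerates a perturbation of the regression function that is small only in $L_2$. The error of the first phase is such a perturbation for the second, so the upper bound for SATL is one single-task theorem applied twice.

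Our Theorem~\ref{thm:main} implies both inequalities of LR. Remarks~\ref{rem:assump}--\ref{rem:boundary} record the conditions that LR leave implicit, the points where their statements need correcting, and the boundary case where our result is weaker than their statement.

\subsection{Related Literature}

\textbf{Transfer Learning}: Non-adaptive rates for a smooth offset are due to \citet{Wang} and \citet{Du}, who already treat the first-phase error as a perturbation of the second phase. The algorithm studied here, and the reduction of the lower bound to two single-task problems, are taken from LR.

\textbf{Misspecification in KRR}: \citet{ES} obtain nearly optimal Sobolev rates with a shrinking bandwidth. For a fixed bandwidth on the cube, \citet{DP} bound the growth of the eigenfunctions, and \citet{DL} use this work and the operator method of \citet{CD} to obtain the rate $n^{-s/(s+2d)}$ over $H^s$. The closest work is the sequel \citep{LR2} on general spectral algorithms. One version of it notes that the eigenfunction bound is unjustified and replaces it by an assumption. A later version applies a general theorem on spectral algorithms, after bounding two effective dimensions and constructing an intermediate function. We have seen only excerpts of that version. We claim no priority for the non-adaptive rate or for the corrected order of $\lambda$ in Remark~\ref{rem:order}.

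\textbf{Polynomial Methods}: Our tools are known. The monomial basis of the Gaussian space is from \citet{SHS}, and its truncation is the usual way to measure the size of that space \citep{Kuhn}. Sampling inequalities with exponentially small remainders appear in \citet{RZ}. The proof of Lemma~\ref{lem:design} adapts the analysis of least squares by \citet{CDL}. Bounding polynomials on an irregular domain through inscribed boxes follows \citet{AH}.

\section{Preliminaries}

\paragraph{Problem Formulation.}
Let $\X\subset\R^d$ be the closure of a bounded Lipschitz domain, and write $H^s=H^s(\X)$ for the Sobolev space of real order $s$. We observe two independent i.i.d.\ samples,
\[
y_{S,i}=f_S(x_{S,i})+\epsilon_{S,i}\quad(i\le n_S),\qquad
y_{T,i}=f_T(x_{T,i})+\epsilon_{T,i}\quad(i\le n_T),
\]
in the transfer regime $n_S\ge n_T$. All covariates have the same law $\mu$, and $\|\cdot\|$ is the norm of $L_2(\mu)$.

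\paragraph{Non-Transfer Scenario.}
Let $\HH$ be the reproducing kernel Hilbert space (RKHS) on $\X$ of a Gaussian kernel with fixed bandwidth. After a dilation and a translation, the kernel is $e^{-|x-x'|^2/2}$ and $0$ is interior to $\X$.

Split a single sample $y_i=f(x_i)+\epsilon_i$, $i\le n$, into a training part and a validation part, each of size at least $n/4$. Write $\|\cdot\|_\tr$ and $\|\cdot\|_\va$ for the root mean squares over the two parts. The KRR estimator is
\[
\hat f_\lambda=\operatorname*{argmin}_{u\in\HH}\ \|y-u\|_\tr^2+\lambda\|u\|_\HH^2 .
\]
As in LR, the candidate values of $\lambda$ form a grid
\[
\lambda_j=\exp\{-C_0\,n^{2/(2\alpha_j+d)}\},\qquad 0<\alpha_1<\dots<\alpha_N,\quad \alpha_{j+1}-\alpha_j\le Q/\log n,\quad N=O(\log n),
\]
with fixed $C_0,Q>0$. The \emph{validated estimator} is $\hat f=\hat f_{\hat\lambda}$, where $\hat\lambda$ minimizes $\|y-\hat f_\lambda\|_\va$ over the grid. We say that the grid \emph{covers} $s$ if $\alpha_1\le s$ and $\alpha_N\ge 2s+d/2$. SATL uses $\alpha_j=jQ/\log n$, and LR ask that the largest candidate be large enough. Covering makes this requirement precise.

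\paragraph{Model Assumptions.}
\begin{assumption}[Smoothness]\label{as:smooth}
For some $m\ge m_0>d/2$ and $R,h>0$, the pair $(f_S,f_T)$ lies in
\[
\Theta=\{(f_S,f_T):\ \|f_S\|_{H^{m_0}}\le R,\ \|f_T-f_S\|_{H^m}\le h\}.
\]
\end{assumption}
\begin{assumption}[Design]\label{as:design}
The law $\mu$ has a density on $\X$ that lies between two positive constants.
\end{assumption}
\begin{assumption}[Noise]\label{as:noise}
In each sample, $\E[\epsilon\mid x]=0$, $\E[\epsilon^2\mid x]\ge\sigma_0^2>0$ and $\E[\epsilon^4\mid x]\le\sigma_1^4$.
\end{assumption}
Assumptions~\ref{as:design} and~\ref{as:noise} are in force throughout.

\begin{remark}\label{rem:assump}
LR do not list Assumption~\ref{as:design}, but their proofs identify $L_2(\mu)$ with the Lebesgue space. Some such condition is needed, since the lower bound fails when $\mu$ is a point mass. Our fourth-moment bound is weaker than their Bernstein condition. For i.i.d.\ noise independent of the design, the condition $\sigma_0>0$ says only that noise is present.
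\end{remark}

\section{Target-Only KRR with Gaussian Kernels}

We compare $\HH$ with the spaces of weighted polynomials
\[
V_k=\{wq:\ q\text{ a polynomial of total degree}<k\},\qquad w(x)=e^{-|x|^2/2},
\]
which satisfy $k^d/d!\le\dim V_k\le k^d$. The degrees that we can control from $n$ random points are those up to the order of
\[
\ell=\big\lfloor c_1(n/\log n)^{1/(2d)}\big\rfloor,
\]
where $c_1$ is a small constant fixed in Lemma~\ref{lem:design}. Distances are taken in $L_2(\mu)$, and ``w.h.p.'' means with probability tending to one. Appendix~\ref{app:notation} gives the conventions on constants and uniformity.

\begin{theorem}[Non-Adaptive Rate]\label{thm:fixed}
Fix $\eta>0$ and an integer $A\ge8$.
\begin{enumerate}
\item Let $\|f\|=O(1)$, $n^\eta\le k\le\ell/A$ and $k^{-Ak}\le\lambda\le k^{-8k}$. Then w.h.p.
\[
\|\hat f_\lambda-f\|^2\lesssim \dist(f,V_k)^2+k^d/n .
\]
\item Let $f\in L_2(\mu)$ and $n^\eta\le k\le\ell$, and let $\Lambda\subset(0,k^{-8k}]$ be a nonrandom set of size $O(\log n)$. Then w.h.p., for all $\lambda\in\Lambda$,
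\[
\|\hat f_\lambda-f\|^2\gtrsim k^d/n\qquad\text{and}\qquad\|\hat f_\lambda-f\|_\va^2\gtrsim k^d/n .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:order}
Let $f\in H^s$ with $s>d/2$. By Lemma~\ref{lem:poly}(c), part~1 gives the optimal rate $n^{-2s/(2s+d)}$ when $\log(1/\lambda)\asymp n^{1/(2s+d)}\log n$. Theorem~1 of LR claims this rate for $\log(1/\lambda)\asymp n^{2/(2s+d)}$, and that claim is false. Indeed, suppose that $\log(1/\lambda)\gtrsim n^{2/(2\alpha+d)}$ for a fixed $\alpha<2s+d/2$, for instance $\alpha=s$. Choose $\beta$ with
\[
\tfrac1{2s+d}<\beta<\min\big\{\tfrac2{2\alpha+d},\tfrac1{2d}\big\}.
\]
Part~2 with $k=\lceil n^\beta\rceil$ shows that the squared error is $\gtrsim n^{\beta d-1}$, which exceeds the optimal rate by a power of $n$. Validation can still succeed, because the grid contains a good value near $\alpha=2s+d/2$. The same computation shows that the bound $2s+d/2$ in the definition of covering cannot be lowered.
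\end{remark}

For a ball of radius $B$ in $H^s$, the relevant rate is
\[
\psi(n,s,B)=B^2\max\{1,nB^2\}^{-\frac{2s}{2s+d}} ,
\]
which equals $B^{2d/(2s+d)}n^{-2s/(2s+d)}$ once $nB^2\ge1$.

\begin{theorem}[Adaptive Rate]\label{thm:adaptive}
Fix $s>d/2$, $B>0$ and a sequence $\Delta_n=o((n\log n)^{-1/2})$, and let the grid cover $s$. If $\|f-f_0\|^2\le\Delta_n$ for some $f_0$ with $\|f_0\|_{H^s}\le B$, then w.h.p.
\[
\|\hat f-f\|^2\lesssim\psi(n,s,B)+\|f-f_0\|^2 .
\]
\end{theorem}
The case $f=f_0$ gives Theorem~2 of LR without its logarithm.

\section{Smoothness Adaptive Transfer Learning}

\begin{algorithm}[ht]
\caption{SATL \citep{LR}}\label{alg}
\begin{enumerate}
\item Compute the validated estimator $\hat f_S$ from the source sample.
\item Compute the validated estimator $\hat f_\delta$ from the pairs $(x_{T,i},\,y_{T,i}-\hat f_S(x_{T,i}))$, $i\le n_T$.
\item Return $\hat f_T=\hat f_S+\hat f_\delta$.
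\end{enumerate}
\end{algorithm}

\subsection{Theoretical Analysis}

\begin{theorem}[Optimality of SATL]\label{thm:main}
Under Assumptions~\ref{as:smooth}--\ref{as:noise}, put $\Psi=\psi(n_S,m_0,R)+\psi(n_T,m,h)$. The following hold with constants $c,C>0$ that do not depend on $n_S,n_T,R,h$ or $\delta$.
\begin{enumerate}
\item (\textbf{Lower bound}) For $N(0,\sigma^2)$ noise and all $n_S\ge n_T\ge1$,
\[
\inf_{\tilde f}\sup_{\Theta}\E\|\tilde f-f_T\|^2\ge c\,\Psi ,
\]
where $\tilde f$ ranges over all estimators that use both samples. This part also holds if $m_0=d/2$ or $h=0$.
\item (\textbf{Upper bound}) Let the two grids in Algorithm~\ref{alg} cover $m_0$ and $m$ respectively, and let $\delta\in(0,1)$. For all sufficiently large $n_S\ge n_T$ and every pair in $\Theta$, with probability at least $1-2\delta$,
\[
\|\hat f_T-f_T\|^2\le C\,\Psi .
\]
\end{enumerate}
\end{theorem}

To recover the form given by LR, write $\gamma_0=\frac{2m_0}{2m_0+d}$, $\gamma=\frac{2m}{2m+d}$ and $\xi=h^2/\|f_S\|_{H^{m_0}}^2$. Their lower bound is a constant multiple of $n_S^{-\gamma_0}+\xi n_T^{-\gamma}$, where the denominator of $\xi$ is treated as a fixed positive number. It follows from part~1 because
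\[
\psi(n,s,B)\ge\min\{1,B^2\}\,n^{-2s/(2s+d)},
\]
and the resulting constant is uniform over bounded $h$. Their upper bound, for sufficiently large samples, is
\begin{equation}\label{eq:LR}
\|\hat f_T-f_T\|^2\le C'\Big(\log\frac4\delta\Big)^2\Big\{\Big(\frac{n_S}{\log n_S}\Big)^{-\gamma_0}+\xi\Big(\frac{n_T}{\log n_T}\Big)^{-\gamma}\Big\}.
\end{equation}
We have $\psi(n,s,B)\le B^2(n/\log n)^{-2s/(2s+d)}$ once $B^2\log n\ge1$, and $h^2\le R^2\xi$. So part~2 gives \eqref{eq:LR} with $C'=CR^2$, which is independent of $n_S,n_T,h$ and $\delta$, as LR require.

\begin{remark}[Boundary cases]\label{rem:boundary}
(i) The condition $h>0$, which LR also impose, is necessary for the upper bound. By Theorem~\ref{thm:fixed}(2), with $k$ a small power of $n_T$, every second-phase candidate has squared error at least $1/n_T$ w.h.p. This contradicts \eqref{eq:LR} when $h=0$ and $n_S=n_T^3$. For the same reason, the meaning of ``sufficiently large'' has to depend on $h$.

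(ii) Assumption~1 of LR is written with $m_0\ge d/2$, although their adaptive theorem and their definition of fractional Sobolev spaces require strict inequality. For $m_0=d/2$ we prove \eqref{eq:LR} when the candidates $\lambda<\ell^{-8\ell}$ are deleted in each phase (Appendix~\ref{app:endpoint}). We do not prove it for the full grid at this endpoint.
\end{remark}

\section{Discussion}

The kernel enters the proof only through Lemma~\ref{lem:poly}. Its RKHS is approximated by $V_k$ to accuracy $k^{-ck}$, and it contains $V_k$ at a cost in norm of $k^{Ck}$. The gap between $c$ and $C$ changes the degree by a constant factor and does not affect the rate, so sharp spectral estimates are unnecessary. The threshold $d/2$ comes from the bound $\|p\|_\infty\lesssim k^d\|p\|$ on $V_k$: the optimal degree $n^{1/(2s+d)}$ lies below $\ell$ exactly when $s>d/2$. Treating the full grid at or below this threshold seems to need finer information near the boundary of $\X$.

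\appendix
\bigskip
{\noindent\LARGE\textbf{Appendix}}

\section{Notation}\label{app:notation}

The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $\X$, the bandwidth, the density and noise constants, the smoothness orders, $A$ and $Q$. They do not depend on the radii $B,R,h$. Except in the minimax lower bound, $n$ is assumed to be large, and how large may depend on all fixed parameters. Every w.h.p.\ statement is uniform over the functions and parameters that it allows.

We identify a function with its vector of values on either part of the sample, and write $\langle\cdot,\cdot\rangle_\tr$ and $\langle\cdot,\cdot\rangle_\va$ for the empirical inner products. The norm $\|\cdot\|_\infty$ is taken over $\X$. If $k\ge n^\eta$, then $k^{-k}$ is eventually smaller than any fixed power of $1/n$. If $\|f\|=O(1)$, then $\|\epsilon\|_\tr\le n$ and $\|y\|_\tr\le n$ w.h.p., by Markov's inequality.

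\section{Foundation of the Gaussian RKHS}

\begin{lemma}\label{lem:poly}
For all large $k$ the following hold.
\begin{enumerate}
\item[(a)] For each $u\in\HH$ there is $p\in V_k$ with $\|u-p\|_\infty\le k^{-k/4}\|u\|_\HH$.
\item[(b)] Each $p\in V_k$ satisfies $\|p\|_\infty\lesssim k^d\|p\|$ and $\|p\|_\HH\le k^{3k}\|p\|$.
\item[(c)] Each $f\in H^s$, $s>0$, satisfies $\dist(f,V_k)\lesssim k^{-s}\|f\|_{H^s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The kernel equals $\sum_\nu\phi_\nu(x)\phi_\nu(x')$, where $\phi_\nu(x)=w(x)x^\nu/\sqrt{\nu!}$ and $\nu$ runs over multi-indices. A power series is determined by its values on $\X$, so the $\phi_\nu$ form an orthonormal basis of $\HH$ \citep{SHS}.

(a) Keep the terms of $u$ with $|\nu|<k$, and apply Cauchy--Schwarz to the rest, using
\[
\sum_{|\nu|\ge k}\phi_\nu(x)^2=e^{-|x|^2}\sum_{j\ge k}\frac{|x|^{2j}}{j!}\le\frac{|x|^{2k}}{k!}\le k^{-k/2}\qquad(x\in\X).
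\]

(b) Write $p=wq$, and note that $w\asymp1$ on $\X$. A bounded Lipschitz domain satisfies the cone condition \citep[Chapter~4]{AF}. Hence each $x\in\X$ lies in a parallelepiped $\Pi\subset\X$ of volume $|\Pi|\gtrsim1$. Map $\Pi$ affinely to $[-1,1]^d$ and expand $q$ in products of Legendre polynomials $L_j$, orthonormal for the uniform law. Since $L_j^2\le2j+1$ on $[-1,1]$ and $\sum_{j<k}(2j+1)=k^2$, Cauchy--Schwarz gives $q(x)^2\le k^{2d}|\Pi|^{-1}\int_\Pi q^2$. This proves the first bound.

For the second, fix $a\in(0,1]$ with $[-a,a]^d\subset\X$. By Markov's inequality for polynomials \citep[Chapter~4]{DeL}, each differentiation multiplies the maximum on this cube of a polynomial of degree $<k$ by at most $k^2/a$. Therefore
\[
\|p\|_\HH^2=\sum_{|\nu|<k}\frac{(\partial^\nu q(0))^2}{\nu!}\le e^d(k^2/a)^{2k}\|q\|_\infty^2\le k^{6k}\|p\|^2 .
\]

(c) This is the classical cosine substitution; compare \citet{CQ}. Choose $b$ with $\X\subset(-b,b)^d$. There is a bounded extension operator $H^s(\X)\to H^s(\R^d)$ \citep{DS}. With a smooth cutoff, it extends $f/w$ to a function $F$ supported in a fixed compact subset of $(-b,b)^d$, with $\|F\|_{H^s(\R^d)}\lesssim\|f\|_{H^s}$. Put $G(\theta)=F(b\cos\theta_1,\dots,b\cos\theta_d)$. The substitution is a smooth local diffeomorphism near the support of $G$, so $\|G\|_{H^s(\mathbb T^d)}\lesssim\|f\|_{H^s}$. By Parseval's identity, the Fourier sum of $G$ over $|\nu_1|+\dots+|\nu_d|<k$ has $L_2$ error $\lesssim k^{-s}\|f\|_{H^s}$. Since $G$ is even in each variable, this sum equals $q(b\cos\theta_1,\dots,b\cos\theta_d)$ with $\deg q<k$. The Jacobian is at most $b^d$, so $\|f-wq\|\lesssim k^{-s}\|f\|_{H^s}$.
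\end{proof}

\section{Target-Only KRR Learning Results}

Put
\[
\tau=\ell^{-5\ell},\qquad \|u\|_+^2=\|u\|^2+\tau^2\|u\|_\HH^2 .
\]
For any label vector $y$ and any $g\in\HH$, the normal equation of KRR, tested against $u=\hat f_\lambda-g$, reads
\begin{equation}\label{eq:normal}
\|u\|_\tr^2+\lambda\|u\|_\HH^2=\langle y-g,u\rangle_\tr-\lambda\langle g,u\rangle_\HH .
\end{equation}
Both parts of Theorem~\ref{thm:fixed} follow from this identity and the two lemmas of Appendix~\ref{app:aux}.

\subsection{Proof of Non-Adaptive Rate (Theorem~\ref{thm:fixed})}

\emph{Part 1.} Let $r^2=\dist(f,V_k)^2+k^d/n$. Take $g$ to be the $L_2(\mu)$ projection of $f$ onto $V_k$, and let $M^2$ be the left side of \eqref{eq:normal}. Since $\lambda\ge\ell^{-\ell}\ge\tau^2$, Lemma~\ref{lem:design}(a) gives $\|u\|_+\lesssim M$ w.h.p. Writing $y=f+\epsilon$ splits the right side of \eqref{eq:normal} into three terms. By Lemmas~\ref{lem:design}(b) and~\ref{lem:poly}(b), w.h.p.
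\[
\langle f-g,u\rangle_\tr\le2r\|u\|_+\lesssim rM,\qquad
\lambda|\langle g,u\rangle_\HH|\le\sqrt\lambda\,\|g\|_\HH M\le k^{-k}\|f\|M\le rM .
\]
For the noise term, let $P$ be the orthogonal projection onto a space of training vectors that contains $V_{4Ak}$, has dimension $(4Ak)^d$, and depends only on the design. Lemma~\ref{lem:noise} gives $\|P\epsilon\|_\tr\lesssim r$ w.h.p. Lemma~\ref{lem:poly}(a) gives $\|u-Pu\|_\tr\le k^{-Ak}\|u\|_\HH\le k^{-k}M$. Hence w.h.p.
\[
\langle\epsilon,u\rangle_\tr=\langle P\epsilon,u\rangle_\tr+\langle\epsilon,u-Pu\rangle_\tr\lesssim rM+nk^{-k}M\lesssim rM .
\]
Thus $M\lesssim r$, and $\|\hat f_\lambda-f\|\le\|u\|_++\|f-g\|\lesssim r$.

\medskip\noindent
\emph{Part 2.} Condition on a design for which Lemma~\ref{lem:design}(a) holds. Fix $\lambda\in\Lambda$ and let $W$ be the linear map $y\mapsto\hat f_\lambda$. For $p\in V_k$, apply \eqref{eq:normal} with $y=g=p$. It shows that $u=Wp-p$ satisfies $\|u\|_\HH\le\|p\|_\HH$ and $\|u\|_\tr\le\sqrt\lambda\,\|p\|_\HH$. Both $\sqrt\lambda$ and $\tau$ are at most $k^{-4k}$, so by Lemmas~\ref{lem:design}(a) and~\ref{lem:poly}(b),
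\[
\|u\|+\|u\|_\va\lesssim\|u\|_\tr+\tau\|u\|_\HH\le2k^{-k}\|p\| .
\]
Since $\|p\|_\tr\asymp\|p\|\asymp\|p\|_\va$, it follows that $\|Wp\|\gtrsim\|p\|_\tr$ and $\|Wp\|_\va\gtrsim\|p\|_\tr$.

Regard $W$ as a map from training vectors to $L_2(\mu)$, with singular value decomposition $W=\sum_i s_i\langle\cdot,a_i\rangle_\tr\,b_i$. By the min-max principle, its $D=\dim V_k$ largest singular values are $\gtrsim1$. Bessel's inequality gives
\[
\|Wy-f\|^2\ge\sum_{i\le D}\big(s_i\langle y,a_i\rangle_\tr-\langle f,b_i\rangle\big)^2
\gtrsim\sum_{i\le D}\big(\langle\epsilon,a_i\rangle_\tr+z_i\big)^2,
\]
where $z_i=\langle f,a_i\rangle_\tr-\langle f,b_i\rangle/s_i$ depends only on the design. Apply Lemma~\ref{lem:noise} to the span of $a_1,\dots,a_D$ with $z=\sum_{i\le D}z_ia_i$. The last sum is then $\gtrsim D/n\asymp k^d/n$ with probability $1-O(k^{-d})$. The same argument applies when $W$ is regarded as a map to validation vectors. A union bound over $\Lambda$ finishes the proof, as $k^{-d}\log n\to0$. \qed

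\subsubsection{Auxiliary Lemmas}\label{app:aux}

We use the matrix Chernoff bound \citep[Theorem~1.1]{Tropp} in the following form. If $Z_1,\dots,Z_n$ are i.i.d.\ vectors in $\R^D$ with $\E Z_iZ_i^\top=I$ and $|Z_i|^2\le L$, then the eigenvalues of $n^{-1}\sum_iZ_iZ_i^\top$ lie in $[\frac12,\frac32]$ with probability at least $1-2De^{-n/(10L)}$.

\begin{lemma}[Design]\label{lem:design}
Let $c_1$ be small enough, and let $\bullet\in\{\tr,\va\}$.
\begin{enumerate}
\item[(a)] W.h.p., $\|p\|_\bullet\asymp\|p\|$ for all $p\in V_{20\ell}$, and $\|u\|_\bullet+\tau\|u\|_\HH\asymp\|u\|_+$ for all $u\in\HH$.
\item[(b)] For each nonrandom $e\in L_2(\mu)$, w.h.p.\ $\langle e,u\rangle_\bullet\le2\|e\|\,\|u\|_+$ for all $u\in\HH$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $Z_i$ list the values at $x_i$ of an $L_2(\mu)$-orthonormal basis of $V_{20\ell}$. By Lemma~\ref{lem:poly}(b), $|Z_i|^2\lesssim\ell^{2d}\le c_1^{2d}n/\log n$. For small $c_1$, the Chernoff bound gives the first claim with probability $1-O(1/n)$. By Lemma~\ref{lem:poly}(a), every $u\in\HH$ is uniformly within $\tau\|u\|_\HH$ of some $p\in V_{20\ell}$. The second claim follows by the triangle inequality.

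(b) The same approximation and Lemma~\ref{lem:poly}(b) give $\|u\|_\infty\lesssim\ell^d\|u\|_+$. So on the Hilbert space $(\HH,\|\cdot\|_+)$, the functional $u\mapsto e(x_i)u(x_i)$ has norm $\lesssim\ell^d|e(x_i)|$. The average of these i.i.d.\ functionals is $\langle e,\cdot\rangle_\bullet$. Its mean $\langle e,\cdot\rangle$ has norm at most $\|e\|$, and its expected squared distance from the mean is $\lesssim\ell^{2d}\|e\|^2/n\lesssim\|e\|^2/\log n$. Apply Chebyshev's inequality.
\end{proof}

\begin{lemma}[Noise]\label{lem:noise}
Condition on the design. Let $P$ be a fixed orthogonal projection of rank $D$ on training vectors, and let $z$ be a fixed vector in its range. With probability $1-O(1/D)$,
\[
\|P\epsilon+z\|_\tr^2\asymp D/n+\|z\|_\tr^2 .
\]
\end{lemma}

\begin{proof}
In the Euclidean norm, let $Y=|P\epsilon+z|^2=\epsilon^\top P\epsilon+2z^\top\epsilon+|z|^2$. The $\epsilon_i$ are independent and centered, and $\sum_iP_{ii}=\sum_{i,j}P_{ij}^2=D$. Hence $\E Y\asymp D+|z|^2$, while $\Var(\epsilon^\top P\epsilon)\le2\sigma_1^4D$ and $\Var(z^\top\epsilon)\le\sigma_1^2|z|^2$. So $\Var Y\lesssim\E Y$, and Chebyshev's inequality gives $|Y-\E Y|\le\frac12\E Y$ with probability $1-O(1/D)$.
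\end{proof}

\subsection{Proof of Adaptive Rate (Theorem~\ref{thm:adaptive})}\label{app:adaptive}

Put $r^2=\psi(n,s,B)+\|f-f_0\|^2$, $k=\lceil(nB^2)^{1/(2s+d)}\rceil$ and $A=\lceil8e^{4Q/d^2}\rceil$. Since $s>d/2$, we have $k\le\ell/A$.

\medskip\noindent
\emph{Step 1: the grid contains a good candidate.} The numbers $t_j=\log(1/\lambda_j)$ decrease, and $t_j/t_{j+1}\le e^{4Q/d^2}$. Because the grid covers $s$,
\[
t_N\le C_0n^{1/(2s+d)}<8k\log k\le C_0n^{2/(2s+d)}\le t_1 .
\]
So some grid point $\lambda_*$ lies in $[k^{-Ak},k^{-8k}]$. Let $e=f-\hat f_{\lambda_*}$. By Theorem~\ref{thm:fixed}(1) and Lemma~\ref{lem:poly}(c), w.h.p.
\[
\|e\|^2\lesssim B^2k^{-2s}+\|f-f_0\|^2+k^d/n\lesssim r^2 .
\]

\noindent
\emph{Step 2: comparison on the validation sample.} Let $u=\hat f-\hat f_{\lambda_*}$. The inequality $\|y-\hat f\|_\va\le\|y-\hat f_{\lambda_*}\|_\va$ says that $\|u\|_\va^2\le2\langle e+\epsilon,u\rangle_\va$. Let $P$ project validation vectors onto the span of the $N$ candidate fits. This span contains $u$ and does not depend on the validation noise, so $\E\|P\epsilon\|_\va^2\lesssim N/n=o(r^2)$. Hence w.h.p.
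\begin{equation}\label{eq:val}
\|u\|_\va^2\le2\langle e,u\rangle_\va+2r\|u\|_\va .
\end{equation}

\noindent
\emph{Step 3: very small $\lambda$ is rejected.} By \eqref{eq:val} and Cauchy--Schwarz, $\|\hat f-f\|_\va=\|u-e\|_\va\le3\|e\|_\va+2r$. Given the training data, $\|e\|_\va^2$ has mean $\|e\|^2$. Also $r^2=o(\ell^d/n)$, because $\ell^d/n\asymp(n\log n)^{-1/2}$ and $2s/(2s+d)>1/2$. Step~1 and Markov's inequality now give $\|\hat f-f\|_\va^2=o_{\mathbb P}(\ell^d/n)$. By Theorem~\ref{thm:fixed}(2) with degree $\ell$, w.h.p.\ every candidate $\lambda\le\ell^{-8\ell}$ has $\|\hat f_\lambda-f\|_\va^2\gtrsim\ell^d/n$. Therefore $\hat\lambda>\ell^{-8\ell}$ w.h.p.

\medskip\noindent
\emph{Step 4: from validation error to risk.} Comparing the KRR objective with its value at zero gives $\sqrt\lambda\,\|\hat f_\lambda\|_\HH\le\|y\|_\tr$. Both $\hat\lambda$ and $\lambda_*$ are at least $\ell^{-8\ell}$, so w.h.p.\ $\tau\|u\|_\HH\le2n\ell^{-\ell}\le r$. Apply Lemma~\ref{lem:design} to the validation sample, conditionally on the training data. Together with \eqref{eq:val} it gives, w.h.p.,
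\[
\|u\|_+^2\lesssim\|u\|_\va^2+r^2\lesssim r\|u\|_++r^2 .
\]
Thus $\|u\|_+\lesssim r$, and $\|\hat f-f\|\le\|u\|+\|e\|\lesssim r$. \qed

\section{Smoothness Adaptive Transfer Learning Results}

\subsection{Proof of Lower Bound}

If $f_T=f_S$, the data form one sample of size $n_S+n_T\le2n_S$ from a function in the ball of radius $R$ in $H^{m_0}$. If $f_S$ is a fixed known function, the source sample carries no information, and the problem is to estimate a function in the ball of radius $h$ in $H^m$ from $n_T$ observations. By Proposition~\ref{prop:lower}, the minimax risk is $\gtrsim\psi(n_S,m_0,R)$ in the first case and $\gtrsim\psi(n_T,m,h)$ in the second. The larger of these two rates is at least $\Psi/2$. \qed

\subsection{Proof of Upper Bound}\label{app:upper}

Theorem~\ref{thm:adaptive} with $f=f_0=f_S$ gives, with probability at least $1-\delta$,
\[
\|\hat f_S-f_S\|^2\lesssim\psi(n_S,m_0,R)\le\psi(n_T,m_0,R)=o\big((n_T\log n_T)^{-1/2}\big).
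\]
Condition on a source sample for which this holds. The second phase is then a single-task problem with regression function $f=f_T-\hat f_S$. Take $f_0=f_T-f_S$, so that $\|f_0\|_{H^m}\le h$ and $f-f_0=f_S-\hat f_S$. Theorem~\ref{thm:adaptive} gives, with conditional probability at least $1-\delta$,
\[
\|\hat f_T-f_T\|^2=\|\hat f_\delta-f\|^2\lesssim\psi(n_T,m,h)+\|\hat f_S-f_S\|^2\lesssim\Psi .
\]
The two failure probabilities add up to at most $2\delta$. \qed

\subsection{Propositions}

The following bound is classical. We include its proof by Assouad's method \citep[Chapter~2]{Tsy} to track the radius.

\begin{proposition}\label{prop:lower}
For $s,B>0$ and a single sample of size $n\ge1$ with $N(0,\sigma^2)$ noise,
\[
\inf_{\tilde f}\sup_{\|f\|_{H^s}\le B}\E\|\tilde f-f\|^2\gtrsim\psi(n,s,B).
\]
\end{proposition}

\begin{proof}
Let $k=\lceil(nB^2)^{1/(2s+d)}\rceil$. Fix a cube in $\X$ centered at $0$ and a smooth function $\chi\ne0$ supported in its interior. Cut the cube into $k^d$ equal cubes with centers $z_j$, and set $\chi_j(x)=\chi(k(x-z_j))$. These functions have disjoint supports and $\|\chi_j\|^2\asymp k^{-d}$. For signs $\theta_j=\pm1$, let
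\[
f_\theta=a\sum_j\theta_j\chi_j,\qquad a=c_2Bk^{-s}.
\]
Differentiation gives $\|f_\theta\|_{H^i(\R^d)}\lesssim ak^i$ for $i=0$ and $i=\lceil s\rceil$, and H\"older's inequality on the Fourier side extends this to $i=s$. So $\|f_\theta\|_{H^s}\le B$ if $c_2$ is small.

Two laws of the sample that differ in the single sign $\theta_j$ have Kullback--Leibler divergence $2na^2\|\chi_j\|^2/\sigma^2\lesssim c_2^2$. For small $c_2$, Pinsker's inequality bounds their total variation distance by $1/2$. Hence, for uniformly random $\theta$, the sign of $\langle\tilde f,\chi_j\rangle$ differs from $\theta_j$ with probability at least $1/4$. By Bessel's inequality, each such error contributes at least $a^2\|\chi_j\|^2$ to $\|\tilde f-f_\theta\|^2$. The average risk is therefore $\gtrsim a^2\asymp\psi(n,s,B)$.
\end{proof}

\subsection{The Endpoint $m_0=d/2$}\label{app:endpoint}

Delete the candidates $\lambda<\ell^{-8\ell}$ from a covering grid. The candidate $\lambda_*$ of Appendix~\ref{app:adaptive} survives, and Step~3 is no longer needed. So Theorem~\ref{thm:adaptive} holds for every bounded sequence $\Delta_n$. For $s=d/2$, Steps~1, 2 and~4 hold as written with
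\[
k=\lfloor\ell/A\rfloor,\qquad r^2=B^2(n/\log n)^{-1/2}+\|f-f_0\|^2,
\]
since then $k^{-d}\asymp(n/\log n)^{-1/2}$, $k^d/n=o(k^{-d})$ and $n^{1/(2d)}=o(k\log k)$. Using these bounds in the two phases, as in Appendix~\ref{app:upper}, gives \eqref{eq:LR} for all $m\ge m_0=d/2$. \qed

\end{document}
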